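# EXACT THRESHOLD-BASED CURVATURE OF TREES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperbolic spaces are a standard choice for embedding trees, but the curvature that a tree requires has been known only through bounds. In this paper, we study the supremum $C(b,d)$ of the curvatures at which the infinite tree with branching factor $b$ can be recovered from a $d$-dimensional embedding by thresholding distances. We prove that

$$C(b,d)=-4\operatorname{arcsinh}^2\frac{\lambda-1}{2\sqrt{\lambda-\frac{b-1}{2b}}},\qquad \lambda=b^{1/(d-1)},$$

for the binary tree in every dimension, and for every $b$ in all sufficiently large dimensions. We also show that $-C(b,d)=\Theta\big((\log b)^2/d^2\big)$ for all $b,d\ge2$, with absolute constants. The optimal embeddings for general $b$ come from a new construction of lattices.

## 1 INTRODUCTION

An embedding of a graph is useful for reconstruction if edges can be told from non-edges by their length. Prokhorenkova et al. (2020) used this criterion to define the *threshold-based curvature* of a graph. Their main result on trees (Theorem 4.3) is the bound

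$$C(b,2)\ge-\left(\frac{2\log b}{2\operatorname{arccosh}\frac{\cosh 1}{\cosh (1/2)}-1}\right)^2\approx-(2.99\log b)^2. \tag{1}$$

(The minus sign is missing from their statement but is present in their proof.) They also observe that $C(b,d)$ is monotone in $d$, without giving a rate or a bound in the opposite direction.

In this paper, we replace (1) by an exact formula. It holds for $b=2$ in all dimensions, and for each $b\ge3$ in all but finitely many dimensions. For example, (1) gives $C(2,2)\ge-4.31$, while the true value is $-\operatorname{arccosh}^2(9/7)\approx-0.546$. In the remaining cases we determine $C(b,d)$ up to an absolute constant factor.

One consequence concerns the estimation of curvature from volume. Matching the growth of the tree with the growth of balls predicts the curvature $-(\log b)^2/(d-1)^2$. In high dimension, the true value is asymptotically $2b/(b+1)$ times this prediction.

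## 2 BACKGROUND AND RELATED WORK

**Trees in hyperbolic space** Sarkar (2011) embeds trees in the plane by placing subtrees in disjoint cones, with $\sqrt{-c}$ of order $\log b$ for curvature $c$. Sala et al. (2018) extend this to higher dimensions using spherical codes. The comparison of growth rates appears in Krioukov et al. (2010), and Rawal & Vishwanath (2026) use it to prove a necessary condition for bi-Lipschitz embeddings. In our setting, this volume argument gives $\sqrt{-c}\ge\log b/(d-1)$. Theorem 3.1 refines it.

**Ball graphs** A threshold embedding represents a graph by intersections of congruent balls. In normed spaces, bounded-degree trees on $N$ nodes need dimension $\Theta(\log N/\log\log N)$ in the worst case (Frankl & Maehara, 1986; Altschuler et al., 2025). Hyperbolic ball graphs were studied by Kisfaludi-Bak (2020) and by Bläsius et al. (2026). The latter ask for the optimal radius for a given graph, and show that embeddability need not be monotone in the radius. Accordingly, we never assume monotonicity in the curvature.

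**Tilings and number systems** We put the levels of the tree on concentric horospheres, as in Böröczky's tilings (see Dolbilin & Frettlöh, 2010). For $b=d=2$, our layout follows the binary tiling. Using coset representatives as digits is the standard idea of radix representations in lattices (see Curry, 2010), and similar sublattices were studied by Conway et al. (1999). Our additional requirement is that all differences of distinct digits be shortest lattice vectors. To meet it, we use the lacunary substitution familiar from Riesz products.

## 3 THRESHOLD-BASED CURVATURE OF TREES

### 3.1 DEFINITION

Let $b,d\ge2$, and let $T_b$ be the infinite tree with all degrees equal to $b+1$. A map from its nodes to the $d$-dimensional space of constant curvature $c$ is a *perfect embedding* if two distinct nodes are adjacent exactly when their images are at distance at most 1. Let $C(b,d)$ be the supremum of the curvatures that admit a perfect embedding. Throughout, logarithms are natural and

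$$D=d-1,\qquad\lambda=b^{1/D},\qquad\kappa=\frac{b-1}{2b},\qquad\rho(b,d)=2\operatorname{arcsinh}\frac{\lambda-1}{2\sqrt{\lambda-\kappa}}.$$

### 3.2 THEORETICAL ANALYSIS

**Necessary curvature** We begin with an obstruction (see Appendix B.1 for the proof).

**Theorem 3.1.** *For all $b,d\ge2$, the tree $T_b$ has no perfect embedding at any curvature $c>-\rho(b,d)^2$.*

The reason is that siblings must stay apart, so they cannot all move directly away from the root. On average, each level advances by less than a full edge, and less volume is available to it.

**Exact curvature** Our main result is that this obstruction is sharp (see Appendix B.4).

**Theorem 3.2.** *For every $b\ge2$ there is $d_0(b)$, with $d_0(2)=2$, such that the following holds for all $d\ge d_0(b)$. The tree $T_b$ has a perfect embedding at every curvature $c<-\rho(b,d)^2$. Hence*

$$C(b,d)=-\rho(b,d)^2.$$

*In particular, $C(b,d)\sim-\frac{2b}{b+1}\left(\frac{\log b}{d}\right)^2$ for fixed $b$ and $d\to\infty$.*

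The same threshold governs finite trees. Every tree of maximum degree at most $b+1$ is an induced subgraph of $T_b$, and the proof of Theorem 3.1 already excludes complete $b$-ary trees of sufficiently large depth.

Table 1: Curvature of the binary tree

| | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|
| Lower bound from (1) | −4.31 | −4.31 | −4.31 |
| Exact value of $C(2,d)$, rounded | −0.546 | −0.146 | −0.00772 |

To reach the threshold, we arrange the children of each node in a regular simplex and shrink these simplices by the factor $\lambda$ per level. This is the critical rate for volume, so no growing gaps can separate distant relatives. The next statement separates them arithmetically (see Appendix C).

**Proposition 3.3.** *Fix $b\ge2$. For all sufficiently large $D$ there exist a lattice $L\subset\mathbb R^D$ with minimum distance 1, a linear similarity $X$ of ratio $b^{1/D}$ with $XL\subset L$, and points $f_0,\dots,f_{b-1}\in L$ that are pairwise at distance 1 and pairwise incongruent modulo $XL$.*

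**Arbitrary branching and dimension** The following estimates cover all pairs $(b,d)$ (see Appendix B.3).

**Theorem 3.4.** *For all $b,d\ge2$,*

$$\max\{\log\lambda,\ 2\log\lambda-5\}\le\sqrt{-C(b,d)}\le\min\{2000\log\lambda,\ 2\log\lambda+3\}.$$

*A perfect embedding exists whenever $\sqrt{-c}$ is at least the right-hand side.*

For fixed $d$ and $b\to\infty$ we have $\rho(b,d)=\log\lambda+o(1)$, whereas $\sqrt{-C(b,d)}=2\log\lambda+O(1)$. So some restriction on the dimension in Theorem 3.2 is necessary.

## 4 CONCLUSION

We found the exact threshold-based curvature of the binary tree in every dimension, and of every regular tree in sufficiently high dimension. For all other parameters we found its order of magnitude. Our proof gives no useful estimate of $d_0(b)$ for $b\ge3$. We also leave open the exact value below that dimension, and embeddability at the endpoint $c=C(b,d)$.

## A FACTS FROM HYPERBOLIC GEOMETRY

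Threshold 1 at curvature $-r^2$ is equivalent to threshold $r$ in the space $\mathbb H^d$ of curvature $-1$. We work in $\mathbb H^d$ and call $r>0$ *feasible* if $T_b$ has a perfect embedding with threshold $r$. Put

$$\tau(r)=4\sinh^2\frac r2=2\cosh r-2,\qquad\phi(t)=\frac{(t-1)^2}{t-\kappa}.$$

The function $\phi$ is an increasing bijection from $[1,\infty)$ to $[0,\infty)$, and $\tau(\rho(b,d))=\phi(\lambda)$. For $\mu>1$,

$$\tau(2\log\mu)=\frac{(\mu^2-1)^2}{\mu^2}\ge\frac{4(\mu-1)^2}{\mu}. \tag{2}$$

**Hyperboloid model** Let $\langle x,y\rangle=x_0y_0-\sum_{i=1}^dx_iy_i$. Points satisfy $\langle x,x\rangle=1$ and $x_0>0$, and $\cosh\operatorname{dist}(x,y)=\langle x,y\rangle$. On the orthogonal complement of a point, $|w|=\sqrt{-\langle w,w\rangle}$ is a Euclidean norm.

**Half-space model** The distance $\ell$ between $(p,y)$ and $(p',y')$ in $\mathbb R^D\times(0,\infty)$ satisfies

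$$\tau(\ell)=\frac{|p-p'|^2+(y-y')^2}{yy'}. \tag{3}$$

In particular, $\ell\ge|\log(y/y')|$.

**Volume** A ball of radius $R$ has volume $O_d(e^{DR})$.

**Angles** If two sides of a triangle have length at most $r$ and the third is longer than $r$, then the angle $\theta$ between the first two satisfies $\sin(\theta/2)>\sinh(r/2)/\sinh r$ (Bläsius et al., 2026, Lemma 2). Hence

$$2\sin(\theta/2)>e^{-r/2}. \tag{4}$$

## B CURVATURE OF REGULAR TREES

### B.1 PROOF OF THEOREM 3.1 (NECESSARY CURVATURE)

Take a perfect embedding, identify nodes with their images, and consider a complete $b$-ary subtree with root $o$. Its $b^n$ nodes of depth $n$ are pairwise non-adjacent. For $c\ge0$ they would be more than 1 apart and within distance $n$ of $o$, which contradicts polynomial volume growth.

Let $c=-r^2$ and use the hyperboloid model. Let $x$ be a node with children $x^{(1)},\dots,x^{(b)}$. Write their mean as $m=\alpha x+w$ with $\langle w,x\rangle=0$. Then $1\le\alpha\le\cosh r$, and

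$$|w|^2=\alpha^2-\langle m,m\rangle\le\cosh^2r-\frac{1+(b-1)\cosh r}{b}.$$

Therefore

$$\alpha+|w|\le\Lambda:=\cosh r+\sqrt{\cosh^2r-\frac{1+(b-1)\cosh r}{b}}.$$

Write $o=x\cosh t+e\sinh t$, where $t\ge0$ and $e$ is a unit vector orthogonal to $x$. We get

$$\langle o,m\rangle\le\alpha\cosh t+|w|\sinh t\le\Lambda\langle o,x\rangle.$$

By induction, the average of $\cosh\operatorname{dist}(o,x)$ over the nodes of depth $n$ is at most $\Lambda^n$. So at least half of these nodes lie within distance $\log(4\Lambda^n)$ of $o$. The balls of radius $r/2$ around them are disjoint, which gives $b^n=O_{d,r}(\Lambda^{nD})$. Hence $\Lambda\ge\lambda$.

Finally, $\Lambda^2-2\Lambda\cosh r+(1+(b-1)\cosh r)/b=0$. Substituting $\cosh r=1+\tau(r)/2$ turns this into $\tau(r)=\phi(\Lambda)$. Thus $\tau(r)\ge\phi(\lambda)$, that is, $r\ge\rho(b,d)$. ∎

### B.2 LAYERED EMBEDDINGS

Orient $T_b$ towards one of its ends. Each node then has a level $n\in\mathbb Z$, a parent at level $n-1$, and $b$ children, which we label $0,\dots,b-1$.

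For $\mu>1$ and $a>0$, a *$(\mu,a)$-layout* is a map $P$ from the nodes to $\mathbb R^D$ such that, for each node $v$ at level $n$:

- (L1) $|P(v)-P(u)|\le a\mu^{-n}$ if $u$ is the parent of $v$;
- (L2) $|P(v)-P(u)|\ge\mu^{-n}$ if $u\ne v$ is at level $n$;
- (L3) $|P(v)-P(u)|>a\mu^{-n}$ if $u$ is at level $n-1$ and is not the parent of $v$.

**Lemma B.1.** *If a $(\mu,a)$-layout with $a^2<\mu$ exists, then $r$ is feasible whenever*

$$\frac{(\mu-1)^2}{\mu-a^2}<\tau(r)\qquad\text{and}\qquad r<2\log\mu.$$

*Proof.* Define $t>0$ by $t^2a^2+(\mu-1)^2=\mu\tau(r)$. The first assumption says that $t^2>\tau(r)$. Send a node $v$ at level $n$ to $(tP(v),\mu^{-n})$ in the half-space.

By (3) and (L1), edges have length at most $r$. By (L3), all other pairs on consecutive levels are more than $r$ apart. By (L2), pairs on one level have $\tau(\operatorname{dist})\ge t^2>\tau(r)$. The remaining pairs are at distance at least $2\log\mu>r$. ∎

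We specify layouts by *digits* $\xi_{n,j}\in\mathbb R^D$. If $v$ has level $n$, label $j$ and parent $u$, we require $P(v)-P(u)=\xi_{n,j}$. This determines $P$ up to translation.

**Lemma B.2.** *Suppose that, for each $n$, the digits $\xi_{n,j}$ form a regular simplex centred at 0 with edge $\mu^{-n}$. If (L2) holds, then $P$ is a $(\mu,\sqrt\kappa)$-layout.*

*Proof.* The simplex has circumradius $\sqrt\kappa\,\mu^{-n}$, which gives (L1). For $u,v$ as in (L3), averaging (L2) over the children $u'$ of $u$ gives

$$\mu^{-2n}\le\frac1b\sum_{u'}|P(v)-P(u')|^2=|P(v)-P(u)|^2+\kappa\mu^{-2n}.$$

Since $1-\kappa>\kappa$, (L3) follows. ∎

### B.3 PROOF OF THEOREM 3.4 (ARBITRARY BRANCHING AND DIMENSION)

**Lower bounds** Let $r$ be feasible. Theorem 3.1 gives $\tau(r)\ge\phi(\lambda)>(\lambda-1)^2/\lambda=\tau(\log\lambda)$, so $r>\log\lambda$.

By (4), the unit vectors pointing from a node to its neighbours are more than $e^{-r/2}$ apart. The Euclidean balls of radius $e^{-r/2}/2$ around them are disjoint and lie in a spherical shell. Comparing volumes,

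$$b\le(2e^{r/2}+1)^d-(2e^{r/2}-1)^d\le2d\,(3e^{r/2})^D.$$

Since $(2d)^{1/D}\le4$, we get $\lambda\le12e^{r/2}$, and so $r\ge2\log\lambda-5$.

**A block construction** Suppose that $y_0,\dots,y_{b-1}$ lie in the unit ball of $\mathbb R^k$ and are at least $\delta$ apart. Suppose also that, for an integer $m\ge1$,

$$mk\le D,\qquad a<\mu,\qquad a\Big(\delta-\frac2{\mu^m-1}\Big)\ge1. \tag{5}$$

Choose $m$ orthogonal copies of $\mathbb R^k$ in $\mathbb R^D$. Let $\xi_{n,j}$ be $a\mu^{-n}y_j$, placed in copy number $n\bmod m$. Then (L1) holds.

For $u,v$ as in (L2) or (L3), let $l-1$ be the level of their closest common ancestor. Projecting onto copy number $l\bmod m$ gives

$$|P(u)-P(v)|\ge a\mu^{-l}\Big(\delta-2\sum_{i\ge1}\mu^{-im}\Big)\ge\mu^{-l}.$$

We have $l\le n$ in (L2) and $l\le n-1$ in (L3). Hence $P$ is a $(\mu,a)$-layout.

**The case $r\ge2\log\lambda+3$** Take $m=1$, $k=D$ and $\delta=1/\lambda$. A maximal $\delta$-separated subset of the unit ball has at least $\delta^{-D}=b$ points. Put $a=2\lambda$ and $\mu=e^r/2\ge10\lambda^2$. Then (5) holds, $r<2\log\mu$ and $a^2\le\mu/2$. Moreover,

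$$\frac{(\mu-1)^2}{\mu-a^2}\le\frac{2(\mu-1)^2}{\mu}<2\mu-2<\tau(r).$$

By Lemma B.1, $r$ is feasible.

**The case $r\ge2000\log\lambda$** If $\log\lambda\ge1/130$, the previous case applies. Otherwise, put $k=\lceil128\log b\rceil\le130\log b<D$ and $m=\lfloor D/k\rfloor\ge1/(260\log\lambda)$.

By Hoeffding's inequality, a given vector of $\{\pm k^{-1/2}\}^k$ has inner product above $1/8$ with at most a fraction $e^{-k/128}\le1/b$ of this set. So we can greedily choose $b$ unit vectors at mutual distances at least $\delta=\sqrt7/2$.

Put $a=4/5$. For $\mu\ge e^{r/2}$ we have $\mu^m\ge e^{1000/260}>33$, and (5) holds. At $\mu=e^{r/2}$, inequality (2) gives

$$\frac{(\mu-1)^2}{\mu-a^2}\le\frac{25}{9}\cdot\frac{(\mu-1)^2}{\mu}<\tau(r).$$

Hence Lemma B.1 applies with $\mu$ slightly larger than $e^{r/2}$. ∎

### B.4 PROOF OF THEOREM 3.2 (EXACT CURVATURE)

By Theorem 3.1, it suffices to show that every $r>\rho(b,d)$ is feasible.

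**Binary tree** Let $\Lambda=\phi^{-1}(\tau(r))>\lambda$. Since $\phi(\Lambda)<2(\Lambda-1)^2/\Lambda$, inequality (2) gives $r<2\log\Lambda$. Choose $\mu$ with $\max\{\lambda,e^{r/2}\}<\mu<\Lambda$. At level $n$, use the digits $\pm\frac12\mu^{-n}e_{n\bmod D}$, where $e_0,\dots,e_{D-1}$ is an orthonormal basis.

Let $u\ne v$ be at level $n$, with closest common ancestor at level $l-1$. Put $q=\lfloor(n-l)/D\rfloor$. Since $\mu^D\ge2$, the coordinate $l\bmod D$ shows that

$$|P(u)-P(v)|\ge\mu^{-l}\Big(1-\sum_{i=1}^q\mu^{-iD}\Big)\ge\mu^{-l}2^{-q}\ge\mu^{-l-qD}\ge\mu^{-n}.$$

This is (L2). Since $\phi(\mu)<\tau(r)$ and $r<2\log\mu$, Lemmas B.2 and B.1 apply.

**General $b$** Let Proposition 3.3 hold for $D\ge D_0$. Use the digits $\xi_{n,j}=X^{-n}(f_j-\bar f)$, where $\bar f$ is the mean of the $f_j$. For $u\ne v$ at level $n$, let $u_k,v_k$ be the labels of their ancestors at level $k\le n$, counting a node as its own ancestor. Then

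$$X^n\big(P(u)-P(v)\big)=\sum_{k\le n}X^{n-k}(f_{u_k}-f_{v_k})\in L,$$

and the sum is finite. If $k$ is the largest index with $u_k\ne v_k$, the sum belongs to $X^{n-k}(f_{u_k}-f_{v_k}+XL)$. It is therefore nonzero and has length at least 1. This proves (L2) with $\mu=\lambda$.

Apply this construction and Lemmas B.2 and B.1 in each subspace $\mathbb H^{D'+1}\subset\mathbb H^d$ with $D_0\le D'\le D$. It follows that all points of the intervals

$$I_{D'}=\Big(\rho(b,D'+1),\ \frac{2\log b}{D'}\Big)$$

are feasible. As $D'\to\infty$,

$$D'\rho(b,D'+1)\to\sqrt{\frac{2b}{b+1}}\,\log b<2\log b.$$

This gives the asymptotic formula in the theorem. It also shows that consecutive intervals overlap, after enlarging $D_0$ if necessary. So their union contains $(\rho(b,d),\,2\log b/D_0)$. If $D>1000D_0$, Theorem 3.4 covers all larger $r$. ∎

## C PROOF OF PROPOSITION 3.3 (LATTICES WITH SIMPLEX DIGITS)

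The lattice will be $\mathbb Z[x]/(x^D-b)$, with $X$ acting as multiplication by $x$. The work lies in choosing its Euclidean norm. We first construct a shift-invariant norm on Laurent polynomials with prescribed shortest integer vectors, and then transfer it to the quotient.

Fix $\varepsilon=1/(10b)$. In C.1–C.3, $K$ is a large integer. Asymptotic notation refers to $K\to\infty$ and is uniform in everything except $b$ and a parameter $\beta$, which will depend only on $b$. Integrals over circles and tori use normalized Haar measure.

### C.1 A WEIGHT ON A TORUS

Let $e_0,\dots,e_{b-1}$ be the standard basis of $\mathbb R^b$, and let $\Pi$ be the orthogonal projection onto $H=\{s:\sum_js_j=0\}$.

Form a list $\alpha_1,\dots,\alpha_h\in\mathbb Z^b$, with $h=bK+b!$, as follows. First take $K$ copies of each $e_j$, and let $\mathcal L_j$ be the set of their indices. Then append all permutations of $(0,1,\dots,b-1)$, ending with $\alpha_h=(0,1,\dots,b-1)$. For $\theta\in(\mathbb R/2\pi\mathbb Z)^h$, define

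$$F(\theta)=\sum_\ell2\cos\theta_\ell\;\alpha_\ell,\qquad W_\beta=\exp\big(-\beta|\Pi F|^2/2\big),\qquad Z_\beta=\int W_\beta.$$

If $s$ is a centred Gaussian vector in $H$ with covariance $\beta\Pi$, then $W_\beta=\mathbb E\,e^{\mathrm i\,s\cdot F}$. Write $|\nu|=\sum_\ell|\nu_\ell|$ for $\nu\in\mathbb Z^h$. The integral formula for the Bessel functions $J_n$ gives

$$\widehat W_\beta(\nu)=\mathrm i^{|\nu|}\,\mathbb E\prod_\ell J_{|\nu_\ell|}(2s\cdot\alpha_\ell). \tag{6}$$

By the symmetry $s\mapsto-s$, this vanishes for odd $|\nu|$.

For $|u|\le1/2$ we have $0\le J_0(2u)\le e^{-u^2}$ and $|J_n(2u)|\le|u|^n$. Hence $|J_n(2u)|\le(2|u|)^ne^{-u^2}$ for all $n\ge0$. So for $|s|\le s_0:=1/(2b^2)$, the product in (6) has absolute value at most

$$(|s|/s_0)^{\min\{|\nu|,4\}}\,e^{-K|s|^2}. \tag{7}$$

For $|s|>s_0$, some coordinate satisfies $|s_j|>s_0/\sqrt b$. Outside any neighbourhood of 0, all $|J_n|$ are bounded by a common constant below 1. Indeed, $|J_n|\le1/\sqrt2$ for $n\ge1$, while $|J_0|<1$ away from 0 and $J_0$ vanishes at infinity. The $K$ factors indexed by $\mathcal L_j$ therefore make the product $e^{-\Omega(K)}$, uniformly in $\nu$.

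Substitute $s=t/\sqrt K$, and use $J_0(2u/\sqrt K)^K\to e^{-u^2}$ and $\sqrt KJ_1(2u/\sqrt K)\to u$. Dominated convergence, justified by (7), gives $Z_\beta\sim(2\beta K)^{-(b-1)/2}$. The bound (7) then shows that $g=\widehat W_\beta/Z_\beta$ satisfies

$$g(\nu)=O(K^{-1})\ \text{ if }|\nu|=2,\qquad g(\nu)=O(K^{-2})\ \text{ if }|\nu|\notin\{0,2\}. \tag{8}$$

Suppose that $\nu$ has exactly two nonzero entries, each $\pm1$, at indices in $\mathcal L_i$ and $\mathcal L_j$ (possibly $i=j$). The density proportional to $e^{-|t|^2}$ on $H$ has covariance $\Pi/2$, so the same substitution gives

$$g(\nu)=-\frac{\Pi_{ij}}{2K}+o(K^{-1}). \tag{9}$$

Finally, $(F_i-F_j)^2\le2|\Pi F|^2$, and $ye^{-\beta y/4}\le4/(e\beta)$ for $y\ge0$. Hence

$$\int(F_i-F_j)^2\,\frac{W_\beta}{Z_\beta}\le\frac8{e\beta}\cdot\frac{Z_{\beta/2}}{Z_\beta}\longrightarrow\frac{8\cdot2^{(b-1)/2}}{e\beta}.$$

We fix $\beta=2^{b+2}/\varepsilon^2$, so that the left-hand side is less than $\varepsilon^2$ for large $K$.

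### C.2 REDUCTION TO ONE VARIABLE

Let $\widetilde W\ge0$ be the Fejér mean of $W_\beta/Z_\beta$, with coefficients $\tilde g(\nu)=g(\nu)\prod_\ell(1-|\nu_\ell|/N)^+$. Choose $N\ge K$ so large that $\int(F_i-F_j)^2\widetilde W\le\varepsilon^2$ for all $i,j$. Estimates (8) and (9) also hold for $\tilde g$.

Put $n_\ell=(3N)^\ell$. The map $\nu\mapsto\nu\cdot n$ is injective on $\{\nu:\max_\ell|\nu_\ell|\le N\}$. Define

$$w(z)=\sum_\nu\tilde g(\nu)z^{\nu\cdot n}=\sum_{u\in\mathbb Z}\gamma(u)z^u.$$

On the unit circle, $w(e^{\mathrm it})=\widetilde W(tn)\ge0$.

Let $A=\{\pm n_\ell:1\le\ell\le h\}$ and $A_j=\{\pm n_\ell:\ell\in\mathcal L_j\}$. Then $\gamma$ is real and even, $\gamma(0)=1$, and

$$\gamma(u)=O(K^{-1})\ \text{ if }u\ne0,\qquad\gamma(u)=O(K^{-2})\ \text{ if }u\notin A+A, \tag{10}$$

$$\gamma(u-v)=-\frac{\Pi_{ij}}{2K}+o(K^{-1})\quad\text{if }u\in A_i,\ v\in A_j,\ u\ne\pm v. \tag{11}$$

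Injectivity also gives the following property.

**(U)** A sum of at most four elements of $A$ determines the multiset of its terms, once pairs of opposite terms are cancelled.

For a real Laurent polynomial $p=\sum_up_ux^u$, put

$$\|p\|_2^2=\sum_up_u^2,\qquad\|p\|_w^2=\int|p|^2w=\sum_{u,v}p_up_v\gamma(u-v).$$

Define $f_j=\sum_\ell\alpha_{\ell,j}(x^{n_\ell}+x^{-n_\ell})$. For $i\ne j$,

$$\|f_i-f_j\|_2^2=4K+O(1),\qquad\|f_i-f_j\|_w^2=\int(F_i-F_j)^2\widetilde W\le\varepsilon^2. \tag{12}$$

Neither norm depends on the pair $i\ne j$, because permuting the coordinates of $\mathbb R^b$ only permutes the list $(\alpha_\ell)$.

### C.3 THE SHORTEST INTEGER VECTORS

**Lemma C.1.** *Let $K$ be large, and let $p\ne0$ be an integer Laurent polynomial with $\|p\|_2^2\le5K$ and $\|p\|_w\le4\varepsilon$. Then there are $m\in\mathbb Z$ and $i\ne j$ such that $p_u=1$ on $m+A_i$ and $p_u=-1$ on $m+A_j$, with $O(\sqrt K)$ exceptions. In particular, $\|p\|_2^2\ge4K-O(\sqrt K)$.*

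*Proof.* Let $S$ be the support of $p$. Integrality gives $|S|\le\sum_u|p_u|\le5K$. Since $\|x^u\|_w=1$, the Cauchy–Schwarz inequality gives

$$\Big|p_u+\sum_{v\ne u}\gamma(u-v)p_v\Big|\le4\varepsilon\qquad\text{for every }u\in\mathbb Z. \tag{13}$$

Call distinct integers $u,v$ *linked* if $u-v\in A+A$.

*Step 1: some translate of $A$ contains $\Omega(K)$ points of $S$.* Let $u\in S$. By (10), (13) and $|p_u|\ge1$, the sum of $|p_v|$ over the points $v$ linked to $u$ is $\Omega(K)$. By Cauchy–Schwarz, every $u\in S$ is therefore linked to $\Omega(K)$ points of $S$.

Fix $u\in S$. There are $\Omega(K^2)$ paths $u,v,u'$ of linked points in $S$ with $u'\ne u$. Hence, for some $u'\ne u$, there are $\Omega(K)$ points $v\in S$ linked to both $u$ and $u'$. For each of them, write $v=u+a_1+a_2$ and $u'=v+a_3+a_4$ with $a_1,\dots,a_4\in A$.

If $u'-u\notin A+A$, then no two of these four terms cancel, and (U) leaves at most six choices of $v$. So $u'-u=a'+a''$ for some $a',a''\in A$. By (U), the four terms are then $a'$, $a''$ and a pair of opposite elements. Thus every such $v$ lies in $u+a'+A$ or in $u+a''+A$. One of these two translates, say $m+A$, contains $\Omega(K)$ points of $S$.

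*Step 2: the coefficients on this translate.* A point $v\notin m+A$ is linked to at most three points of $m+A$. Indeed, a link to $m+a$ expresses $v-m$ as a sum of three elements of $A$, one of which is $a$. No cancellation is possible, so (U) applies.

Put $E_u=\sum_{v\notin m+A}|\gamma(u-v)p_v|$. By (10),

$$\sum_{u\in m+A}E_u\le5K\big(3\cdot O(K^{-1})+|A|\cdot O(K^{-2})\big)=O(1).$$

So $E_u\le K^{-1/2}$ for all but $O(\sqrt K)$ points $u\in m+A$. Call the points satisfying this bound *typical*.

Let $\sigma_i=\frac1{2K}\sum_{v\in m+A_i}p_v$. For $u\in m+A_j$, estimate (11) gives

$$\sum_{v\in m+A,\ v\ne u}\gamma(u-v)p_v=-(\Pi\sigma)_j+o(1).$$

Here the errors in (11) add up to $o(K^{-1})\cdot5K$. The $O(1)$ points $v$ to which (11) does not apply contribute an error $O(K^{-1/2})$, since $|p_v|\le\sqrt{5K}$.

By (13), every typical $u\in m+A_j$ satisfies

$$|p_u-(\Pi\sigma)_j|\le4\varepsilon+o(1)<\frac1{2b}.$$

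So all these $p_u$ equal one integer $k_j$. The coordinates of $\Pi\sigma$ sum to zero, hence $\sum_jk_j=0$. Step 1 shows that $k\ne0$. Finally, $(2K-O(\sqrt K))\sum_jk_j^2\le5K$, so $\sum_jk_j^2\le2$. Therefore $k=e_i-e_j$ for some $i\ne j$. ∎

Now suppose that $p$ is as in Lemma C.1 and that $\|p\|_w\le3\varepsilon$. Put $p'=p-x^m(f_i-f_j)$. The two terms agree and equal $\pm1$ at $4K-o(K)$ positions. On the remaining positions, their sums of squares are at most $K+o(K)$ and $o(K)$, respectively. Hence $\|p'\|_2^2\le2K$. Also $\|p'\|_w\le4\varepsilon$ by (12). The last assertion of Lemma C.1 forces $p'=0$, so

$$p=x^m(f_i-f_j). \tag{14}$$

Consider the quadratic form

$$Q(p)=\frac{3\varepsilon^2}{2K}\|p\|_2^2+\|p\|_w^2.$$

By (12), all polynomials of the form (14) share one value of $Q$, and it is at most $(7+o(1))\varepsilon^2$. Every other nonzero integer Laurent polynomial has $\|p\|_2^2>5K$ or $\|p\|_w>3\varepsilon$, and hence $Q(p)>7.5\varepsilon^2$.

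Fix a sufficiently large $K$, rescale $Q$, and replace each $f_j$ by $x^{n_h}f_j$. We have obtained the following, with all objects independent of $D$:

- $f_j\in\mathbb Z[x]$ and $f_j(0)=j$;
- $Q(p)=\int|p|^2\omega$ for a strictly positive even trigonometric polynomial $\omega$;
- $Q(f_i-f_j)=1$ for $i\ne j$, and $Q(p)>1$ for every nonzero integer Laurent polynomial not of the form (14).

### C.4 PASSING TO DIMENSION $D$

**The norm** For each pair $i<j$, pick $\ell\in\mathcal L_i$ and $\ell'\in\mathcal L_j$, and put $u_{ij}=n_\ell-n_{\ell'}$. For real parameters $t_{ij}$, define

$$\omega_t(z)=\omega(z)+\sum_{i<j}t_{ij}\big(z^{u_{ij}}+z^{-u_{ij}}\big),\qquad Q_D(p)=\frac1D\sum_{\zeta^D=1}\omega_t(\zeta)\,|p(\lambda\zeta)|^2.$$

This is a well-defined quadratic form on $V=\mathbb R[x]/(x^D-b)$, and $Q_D(xp)=\lambda^2Q_D(p)$. For a fixed polynomial $p$, we have $Q_D(p)\to\int|p|^2\omega_t$ as $D\to\infty$, uniformly for bounded $t$.

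The conditions $Q_D(f_k-f_l)=1$ for $k<l$ form a square linear system in $t$. By (U),

$$\int|f_k-f_l|^2\big(z^{u_{ij}}+z^{-u_{ij}}\big)=\begin{cases}-4,&(k,l)=(i,j),\\0,&\text{otherwise.}\end{cases}$$

So the system converges to $-4t=0$. For large $D$ it has a solution $t(D)$, and $t(D)\to0$. We use this solution from now on.

There are constants $\eta>0$ and $R$, independent of $D$, such that $\omega_t\ge\eta$ and $\omega_t$ has degree at most $R$ for all large $D$. For $p=\sum_{0\le u<D}p_ux^u$, Parseval's identity gives

$$Q_D(p)\ge\eta\sum_u\lambda^{2u}p_u^2\ge\eta\sum_up_u^2. \tag{15}$$

Thus $(V,Q_D)$ is a Euclidean space of dimension $D$. In it, $x^u$ and $x^v$ are orthogonal whenever the cyclic distance between $u$ and $v$ in $\mathbb Z/D\mathbb Z$ exceeds $R$.

Let $L=\mathbb Z[x]/(x^D-b)$, and let $X$ be multiplication by $x$. Then $X$ is a similarity of ratio $\lambda$ with $XL\subset L$. The constant term identifies $L/XL$ with $\mathbb Z/b\mathbb Z$, so the $f_j$ are pairwise incongruent. They are pairwise at distance 1 by the choice of $t$.

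**The minimum distance** Suppose that, for infinitely many $D$, some nonzero $p\in L$ has $Q_D(p)<1$. By (15), its support size and coefficients are bounded independently of $D$.

Join two points of the support if their cyclic distance is at most $R$. The parts of $p$ on different components are orthogonal, so we may replace $p$ by one of them. Its support then lies in a cyclic arc of bounded length, whose endpoints we take in the support.

If this arc passes from $D-1$ to $0$, rewrite its terms near $D$ using $x^{D-u}=bx^{-u}$. In either case we obtain $p=x^kq$ in $V$, where:

- $q\in\mathbb Z[x]$ has bounded degree and coefficients, and $q(0)\ne0$;
- $k\ge-R'$ for a constant $R'$;
- $b$ divides $q(0)$ if $k<0$.

Passing to a subsequence, we may assume that $q$ is fixed.

If $q=f_i-f_j$, then $q(0)=i-j$ is not divisible by $b$. So $k\ge0$ and $Q_D(p)=\lambda^{2k}\ge1$. Otherwise $q$ is not of the form (14), because $q(0)\ne0$. In that case

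$$Q_D(p)\ge\lambda^{-2R'}Q_D(q)\longrightarrow Q(q)>1.$$

Both cases contradict $Q_D(p)<1$. Hence $L$ has minimum distance 1 for all sufficiently large $D$. ∎
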